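# EXPONENTIALLY LONG CERTIFICATES OF INFEASIBILITY FROM RECURSIVE BOUND PROPAGATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2020, Cheung gave a recursive version of the Korovin–Voronkov bound propagation algorithm that returns Farkas certificates, and suggested it for exact computation. We show that these certificates can have length exponential in the number $n$ of variables, however they are scaled. On an explicit system with $O(n^2)$ inequalities and integer data of magnitude $O(n)$, the certificate has $\Theta(2^n\log n)$ bits in every run that gives the value $0$ to variables without bounds. Without any restriction on the run, we show that for $L$ sufficiently large in terms of $n$, some system with $O(n^4)$ inequalities and $L$-bit data forces a certificate of $\Omega(2^nL)$ bits. The base $2$ is optimal for every fixed propagation limit. Under further conditions on the run, the first result extends to the dual solutions found in Cheung's linear programming mode.

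*Key words.* bound propagation, linear inequalities, Farkas certificate, exact arithmetic, coefficient growth.

## 1. Introduction

In 2020, Cheung [2] recast the bound propagation algorithm of Korovin and Voronkov [9] as a recursive procedure, which we call BPA. He added bookkeeping that produces a certificate of infeasibility, exhibited a run with $2^n-2$ assignments on a system with $n$ variables, and introduced a mode for linear programming. Pointing to the experiments in [3] and to the simplicity of the operations, he suggested that the method might suit problems that call for exact arithmetic.

In exact arithmetic, the length of the numbers matters as well as the number of steps. A recursion of depth $n$ that stores only bounds and their multipliers might be expected to need little space. Moreover, every infeasible system has a certificate of polynomial length, and BPA returns one on Cheung's hard example.

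We show that the output of BPA can nevertheless be exponentially long. Our first lower bound uses an explicit system with small coefficients. It allows any choice of variables and any propagation limit. It assumes only that a variable with no finite bound receives a value of at most some number $R$ fixed in advance. This covers every deterministic rule that computes the value from the two current bounds alone. With such a rule, BPA does not run in polynomial space.

Our second lower bound shows that no choice of variables and values removes the exponential dependence on $n$. For $L$ sufficiently large in terms of $n$, we construct a system with $L$-bit data on which *every* run returns a certificate of at least $2^{n-2}L-O_n(1)$ bits. Both lower bounds concern systems with no zero coefficients and no finite bounds. For such systems, they match an upper bound on the length of the largest multiplier up to a constant factor.

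Coefficient growth under elimination is an old concern. Each cross-multiplication can double the length of the numbers. In Gaussian elimination, common factors undo this growth, as shown by Edmonds [4] and Bareiss [1], whereas Fang and Havas [5] proved exponential growth for a variant used to compute integer normal forms. Work on Fourier–Motzkin elimination and its relatives has concentrated on the number of inequalities generated; see [7, 8]. We know of no earlier lower bound on the length of the certificates of BPA. Both of our constructions start from Cheung's example, on which BPA in effect performs Gaussian elimination, and modify it so that the common factors disappear.

## 2. Preliminaries

Following [2], we consider systems $Ax\ge b$ with $m$ rows, where
$$A=\begin{bmatrix}B\\ I_n\\ -I_n\end{bmatrix}.$$
The last $2n$ rows are the *bound inequalities*, and their right-hand sides may be $-\infty$. A *certificate* is a vector $y\ge0$ with $y^{\mathsf T}A=0$ and $y^{\mathsf T}b>0$.

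BPA is Algorithm 2 of [2]. It has a positive integer parameter $D$, the propagation limit. Each call keeps a square matrix $\hat U$, initially the identity, whose columns express its current rows in terms of its input rows. When a bound is inferred from the current rows with multiplier vector $d$, the column of that bound is replaced by $\hat Ud$. A call proceeds as follows.

1. Sweep through the nonzero entries $B_{ij}$. Combine row $i$ with the current bounds on its other variables to obtain a bound on $x_j$, and keep this bound if it is strictly better. After each sweep, stop if nothing has changed, if some bound has improved $D$ times, or if two bounds conflict.
2. If there is no conflict, choose a variable $v$ and repeat the following until its bounds conflict. Give $v$ a value within its bounds and call BPA on the remaining variables, if there are any. If this gives a solution, return it. Otherwise, pad the returned certificate with zeros to obtain $y$, and let $\alpha=y^{\mathsf T}A_v$, where $A_v$ is the column of $v$. If $\alpha=0$, return $\hat Uy$. If not, record the bound on $v$ inferred with $d=y/|\alpha|$.
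3. Return the sum of the columns of $\hat U$ belonging to two conflicting bounds.

A *run* is an execution with any $D$ and any admissible choices. Different calls may choose different variables. Every run terminates with a correct answer [2, Theorems 4.1 and 4.2].

The *height* $H(y)$ of a nonzero rational vector $y\ge0$ is the sum of the entries of its smallest positive multiple that is integral. Writing any positive rational multiple of $y$ as a list of fractions takes at least $\log_2H(y)-\log_2m$ bits, as one sees by clearing denominators. If $A$ has integer entries of absolute value at most $\Delta$ and the system is infeasible, then Cramer's rule, applied to a minimal infeasible subsystem, gives a certificate of height at most $(n+1)!\,\Delta^n$.

We call a system *dense* if $B$ has no zero entry and all bound inequalities have right-hand side $-\infty$. Cheung's hard example is dense.

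When a call returns multipliers for the rows of $B$, we can apply them to the original rows, before any values are substituted. We call the result the *inequality of the call*. It involves only the variables that were fixed when the call was made.

**Lemma 2.1.** *In a run on an infeasible dense system, every call returns a certificate that vanishes on the bound inequalities. Moreover:*

*(a) A call with one variable returns a positive combination, cancelling that variable, of a row giving the largest lower bound and a row giving the smallest upper bound.*

*(b) A call with more variables obtains no bound in step 1. Unless it meets $\alpha=0$, it returns a positive combination, cancelling $v$, of the certificates of two subcalls. The value of $v$ in the later of these subcalls satisfies the bound obtained from the earlier one.*

*Proof.* With at least two variables, every inference in step 1 uses a bound $-\infty$. Hence only $v$ acquires finite bounds, and every subcall receives an infeasible dense system. Step 3 combines the last lower bound and the last upper bound on $v$. The earlier of these was in force when the last value of $v$ was chosen. With one variable, the first sweep finds the best bounds, and each comes from a single row. □

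## 3. An upper bound on the height

We first establish how large the height can be.

**Proposition 3.1.** *Let $A$ have integer entries of absolute value at most $\Delta$. Every certificate returned by BPA has height at most $C^{2^n-1}$, where $C=2\Delta(n\Delta)^{n(m+2D)}$. For a dense system, one can take $C=2\Delta$.*

*Proof.* Let $H_k=C^{2^k-1}$. We show by induction that a call with $k$ variables returns a certificate of height at most $H_k$.

Step 1 makes at most $2nD$ updates before its last sweep and at most $mn$ during it. Each update multiplies $\hat U$ on the right by an identity matrix with one column replaced by $d$. After scaling by $|B_{ij}|$, this factor is a nonnegative integer matrix with column sums at most $n\Delta$. Let $\hat U_0$ be the matrix at the end of step 1. Then multiplication by $\hat U_0$ increases heights by a factor of at most $(n\Delta)^{n(m+2D)}$.

Step 2 changes only columns on which the padded certificates vanish. The returned vector is therefore proportional to
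$$\hat U_0y^1\qquad\text{or}\qquad \hat U_0\big(|\alpha_2|y^1+|\alpha_1|y^2\big),$$
where each $y^i$ is a unit vector or a padded certificate of a subcall, and $\alpha_i=(y^i)^{\mathsf T}A_v$ for some variable $v$. We may scale $y^i$ to be integral with sum at most $H_{k-1}$. Then $|\alpha_i|\le\Delta H_{k-1}$, and the returned vector has height at most $CH_{k-1}^2=H_k$.

For a dense system, $\hat U_0$ is the identity when $k\ge2$, and Lemma 2.1(a) gives height at most $2\Delta$ when $k=1$. □

## 4. Exponential length with small coefficients

Let $R\ge0$ be an integer. A run is *$R$-bounded* if every value that it gives to a variable with no finite bound is at most $R$. The runs in Example 4.1 and Section 5 of [2] are $0$-bounded.

For integers $a\ge n\ge3$, define constants $x_0=R+2$ and $x_{-1}=R+1$. Consider the dense system in the variables $x_1,\dots,x_n$ given by
$$x_1+\dots+x_n\ \ge\ a\,x_i+2x_j\qquad\text{for all distinct } i,j\in\{-1,0,1,\dots,n\}.\tag{1}$$
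The entries of $B$ are $1$, $-1$ and $1-a$. Adding the rows $(i,0)$ for $i=1,\dots,n$ to $a-n$ times the row $(0,-1)$ gives a contradiction. So (1) has a certificate of height $a$.

Let $N_k=a+2-k$, and define $t_1,\dots,t_n$ by
$$t_1=1,\qquad t_{k+1}=t_k\Big(1-\frac1{N_k-t_k}\Big).$$
Since $N_k\ge3$ for $k<n$, we have $0<t_k\le1$ throughout.

We say that a call has *leaders* $(i,j)$ if, among the two constants and the values of the fixed variables, $x_i$ is strictly the largest and $x_j$ is strictly larger than all the remaining ones. In that case $x_j\ge R+1$. The outermost call has leaders $(0,-1)$.

**Lemma 4.1.** *In an $R$-bounded run on (1), a call with $k$ variables and leaders $(i,j)$ makes $2^k-2$ assignments in total. When its multipliers are scaled to have sum $1$, its inequality is*
$$\sigma\ \ge\ (N_k-t_k)\,x_i+t_k\,x_j,$$
*where $\sigma$ is the sum of the fixed variables.*

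*Proof.* We use induction on $k$. Let $k=1$, and let $x_u$ be the remaining variable. We have $\sigma\le(n-1)x_i<ax_i$. The lower bounds on $x_u$ are $ax_{i'}+2x_{j'}-\sigma$ with $i',j'\ne u$. The unique largest comes from row $(i,j)$ and is positive. The upper bounds are $\sigma-ax_{i'}$, from row $(i',u)$, and $(\sigma-2x_{j'})/(a-1)$, from row $(u,j')$. Since
$$\sigma-ax_i<\frac{\sigma-ax_i}{a-1}<\frac{\sigma-2x_{j'}}{a-1},$$
the unique smallest comes from row $(i,u)$ and is negative. The average of rows $(i,j)$ and $(i,u)$ is $\sigma\ge ax_i+x_j$, as required.

Now consider a call with $k+1$ variables that chooses $x_u$. Put $t=t_k$ and $p=N_k-t_k$. Then $p\ge n+1-k$ and $\sigma\le(n-k-1)x_i$.

The first value of $x_u$ is at most $R$, so the first subcall has leaders $(i,j)$. Its inequality is
$$\sigma+x_u\ge p\,x_i+t\,x_j.\tag{2}$$
This gives the lower bound $px_i+tx_j-\sigma$, which exceeds $x_i$. Whatever value is chosen next, the second subcall therefore has leaders $(u,i)$. Its inequality is
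$$\sigma+x_u\ge p\,x_u+t\,x_i.\tag{3}$$
This gives the upper bound $(\sigma-tx_i)/(p-1)$, which is less than $x_i$. So the loop ends, after $2+2(2^k-2)=2^{k+1}-2$ assignments.

To cancel $x_u$, we combine (2) and (3) with weights $1-1/p$ and $1/p$. The result is
$$\sigma\ge\Big(p-1+\frac tp\Big)x_i+t\Big(1-\frac1p\Big)x_j=(N_{k+1}-t_{k+1})x_i+t_{k+1}x_j.\qquad\square$$

**Lemma 4.2.** *For $2\le k\le n$, the denominator $q_k$ of $t_k$ in lowest terms is at least $2(a/2)^{2^{k-2}}$.*

*Proof.* We have $t_2=(a-1)/a$, so $q_2=a$. Write $t_k=r/q$ in lowest terms and put $N=N_k$. Then
$$t_{k+1}=\frac{r\,\big((N-1)q-r\big)}{q\,(Nq-r)}.$$
The integer $(N-1)q-r$ is coprime to both $q$ and $Nq-r$. Also, $r$ is coprime to $q$, and $\gcd(r,Nq-r)=\gcd(r,N)\le N$. Hence $q_{k+1}\ge q(Nq-r)/N\ge q_k^2/2$, and the claim follows by induction. □

**Theorem 4.1.** *Every $R$-bounded run on (1) returns a certificate $y$ with*
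$$(a/2)^{2^{n-2}}\le H(y)\le(2a)^{2^n-1}.$$
*It also computes a bound whose denominator in lowest terms is at least $(a/2)^{2^{n-3}}$.*

*Proof.* Scale $y$ to be integral with sum $H(y)$. Lemma 4.1, applied to the outermost call, gives
$$\frac{y^{\mathsf T}b}{H(y)}=N_n(R+2)-t_n.$$
Thus $q_n$ divides $H(y)$. The two estimates follow from Lemma 4.2 and Proposition 3.1. By (2), the first bound recorded by the outermost call is $N_{n-1}(R+2)-t_{n-1}$, which has denominator $q_{n-1}$. □

For $a=n$, we obtain $\log H(y)=\Theta(2^n\log n)$. By the last assertion of the theorem, the long numbers remain even if the multipliers are not recorded.

**Example 4.1.** For $a=n=5$, the sequence $t_1,\dots,t_5$ is
$$1,\quad \frac45,\quad \frac{64}{105},\quad \frac{4016}{9345},\quad \frac{58930784}{224457555}.$$
The entries of $B$ are $1$, $-1$ and $-4$, and there is a certificate of height $5$. Every $R$-bounded run returns a certificate whose height is a multiple of $224457555$.

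Here and in the abstract, the two-sided estimate $\Theta(2^n\log n)$ counts the bits of $H(y)$, or equivalently of the largest multiplier in the smallest integral form of $y$. The whole list of multipliers may be longer by a factor of at most $m$.

## 5. A lower bound for every run

In this section, we allow arbitrary choices, including choices made with full knowledge of the system. It is convenient to use $n+1$ variables, where $n\ge2$.

The construction has three parts. A change of variables makes all variable orders behave nearly alike. Guard rows keep the values that contribute to the final certificate in a bounded region. Within that region, the two subcalls that a call combines are forced to use different perturbed copies of the same rows, which prevents cancellation.

The change of variables rests on the mechanism behind the convergence of subspace iteration [11]. Passing from one variable order to all orders, by different means, is also a familiar step in proof complexity; see [6].

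Put $a=4n$, $J=\lceil\log_2n\rceil$ and $x_0=1$. For $k,l\in\{1,\dots,n\}$, define the convex functions
$$\mu_k(x)=\max(x_0,\dots,x_{k-1}),$$
$$\psi_k(x)=\max\big(x_k-\tfrac14,\ \mu_k(x)\big)+\max\big(x_k+\tfrac14,\ \mu_k(x)\big),\qquad \Psi_l=\sum_{k=\max(1,l-J)}^{l-1}\psi_k.$$
Let $\Phi_l$ be the set of affine pieces of $\Psi_l$, so that $\Psi_l=\max_{\phi\in\Phi_l}\phi$. A piece is determined by the index attaining $\mu_k$ in the first summand and, for each summand, the position of $x_k-\mu_k$ relative to $-\frac14$, $0$ and $\frac14$. Hence $|\Phi_l|\le n4^J\le4n^3$.

Consider the following $O(n^4)$ inequalities in $\xi=(x_1,\dots,x_n,s)$, where $l$ ranges over $1,\dots,n$:
$$\begin{aligned}
s&\le x_1+\dots+x_n&&\text{(the top row)},\\
s&\ge a\,x_0&&\text{(the base row, of level }0),\\
s&\ge a_r\,x_l+\varepsilon\,\phi(x)&&\text{(the main row } r=(l,\phi)\text{ of level } l,\text{ for }\phi\in\Phi_l),\\
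s&\ge\pm2a\,x_l-W&&\text{(the guard rows of level } l).
\end{aligned}\tag{4}$$
The input to BPA is obtained by substituting $\xi=Tv$, where
$$T_{ij}=\kappa^{-i}j^{\,n+1-i}\qquad(1\le i,j\le n+1)$$
and the variables $v_1,\dots,v_{n+1}$ have no finite bounds. The constant $W$ will be large. The parameter vector $\pi=(\varepsilon,\kappa,(a_r))$ will be close to $\pi_0=(0,0,a\mathbf 1)$.

Let $S$ be a set of $n+1-k$ column indices, where $0\le k\le n$, and let $V_S$ be the span of those columns of $T$. The last $n+1-k$ rows of these columns form a row-scaled Vandermonde matrix. Therefore
$$V_S=\Big\{\xi:\ \xi_i=\sum_{i'>k}c^S_{ii'}\,\kappa^{i'-i}\,\xi_{i'}\ \text{ for } i=1,\dots,k\Big\}$$
for rational constants $c^S_{ii'}$. We use this formula to define $V_S$ at $\kappa=0$ as well. There it reads $\xi_1=\dots=\xi_k=0$, whatever $S$ is.

Let $g_S$ be the vector in $V_S$ whose last $n+1-k$ coordinates are $1,0,\dots,0$. It depends polynomially on $\kappa$ and is the $(k+1)$st unit vector at $\kappa=0$. If $S'$ is $S$ with one element removed, then
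$$V_S=V_{S'}\oplus\mathbb Rg_S,\tag{5}$$
where $V_\emptyset=\{0\}$.

Next we describe the derivations that BPA can produce. Write each row of (4) as $f\ge0$, where the affine function $f$ is its slack. We define a *$k$-plan* $\tau$, together with an affine function $f_\tau$, by downward recursion on $k$.

- An $n$-plan is a leaf carrying a one-element set $S$ and a row other than the top row. Its two *operands* are the slack of this row and the slack of the top row.
- For $k<n$, a $k$-plan consists of a set $S$ of size $n+1-k$ and two $(k+1)$-plans $\tau0$ and $\tau1$ that carry the same set $S'\subset S$. Its operands are $f_{\tau0}$ and $f_{\tau1}$. We require that, at $\pi_0$, the coefficient of $x_{k+1}$ is positive in $f_{\tau0}$ and negative in $f_{\tau1}$.

In both cases, $f_\tau$ is the positive combination of the operands that is constant along $g_S$ and uses the top row with total multiplier $1$. Let $y_\tau$ be its vector of row multipliers. The entries of $y_\tau$ do not depend on $W$. They are rational functions of $\pi$ whose denominators do not vanish at $\pi_0$. By (5), $f_\tau$ is constant along $V_S$.

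There are finitely many plans. We name the nodes of a $0$-plan by binary strings $\nu$, with $0$ standing for the left child. We write $|\nu|$ for the length of $\nu$ and $S_\nu$ for its set.

**Lemma 5.1.** *Let $\pi=\pi_0$. Let $\tau$ be a $k$-plan whose leftmost leaf carries the row $s\ge cx_j+\mathrm{const}$ of level $j$. Then $f_\tau\ge0$ has the form*
$$x_1+\dots+x_k\ge\lambda c\,x_j+\gamma,$$
*where either $\lambda=0$, or $j\le k$ and $1-\frac{n-k}{2n}\le\lambda\le1$. If $\tau$ has no guard row, then the second alternative holds and $\gamma=0$. If $k\ge1$, the coefficient of $x_k$ in $f_\tau$ is nonzero.*

*Proof.* For $k=n$, the stated form holds with $\lambda=1$. Suppose that it holds for some $k\ge1$. The coefficient of $x_k$ is $1$ unless $\lambda\ne0$ and $j=k$. In that case it is $1-\lambda c$, with $|\lambda c|\ge2n$. This proves the last assertion.

Consider a $(k-1)$-plan, and mark the data of its children by subscripts $0$ and $1$. By the sign requirement, the right child has $j_1=k$ and $\lambda_1c_1\ge2n$. If the left child has coefficient $1$ on $x_k$, the right child receives weight $1/(\lambda_1c_1)$, and
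$$\lambda=\lambda_0\Big(1-\frac1{\lambda_1c_1}\Big)\ge\lambda_0-\frac1{2n}.\tag{6}$$
Otherwise $j_0=k$ and $c_0<0$. Then the leftmost row is a guard row, and cancelling $x_k$ gives the stated form with $\lambda=0$. □

The proof shows that in a $0$-plan without guard rows, the level of the row at a leaf is the position of the last $1$ in its string, or $0$ if there is none. Conversely, the same induction shows that any labelling by base and main rows with these levels gives a $0$-plan, for any nested choice of sets. At $\pi_0$, its inequality is $0\ge\lambda a$ with $\lambda\ge\frac12$.

A *realization* of a $0$-plan at $\pi$ is a family of points $p_\eta\in\mathbb R^{n+1}$, one for each leaf $\eta$, with the following properties.

- **(R1)** If $\eta$ and $\eta'$ lie below $\nu$, then $p_\eta-p_{\eta'}\in V_{S_\nu}$.
- **(R2)** The point $p_\eta$ satisfies every row of (4) other than the top row, and it satisfies the row at $\eta$ with equality.
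- **(R3)** At every internal node, the inequality of one child is satisfied by all points below the other child.

**Lemma 5.2.** *There are a compact neighbourhood $\mathcal N$ of $\pi_0$ and an integer $W$ with the following properties.*

*(a) If $\pi\in\mathcal N$ and $\kappa>0$, then the input system is dense and infeasible. Every run returns a multiple of $y_\tau$ for a $0$-plan $\tau$ that has no guard row and has a realization at $\pi$.*

*(b) For each $0$-plan without guard rows, the set of pairs consisting of some $\pi\in\mathcal N$ and a realization at $\pi$ is compact.*

*Proof.* Consider the derivatives of the row slacks along the vectors $g_{\{j\}}$. Consider also the derivatives of $f_\tau$ along $g_S$, for $k$-plans $\tau$ with $k\ge1$ and sets $S$ of size $n+2-k$. By Lemma 5.1, all of these are nonzero at $\pi_0$. Choose $\mathcal N$ so that they keep their signs on it.

Shrink $\mathcal N$ so that the constant $f_\tau$ stays negative for some $0$-plan without guard rows. Shrink it further so that the right-hand side of each main row is at most $\frac74a\|x\|_\infty+O(1)$.

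For $\pi\in\mathcal N$ with $\kappa>0$, the system is then infeasible. It is dense because column $j$ of $T$ is a positive multiple of $g_{\{j\}}$. For the same reason, the top row is the only row giving an upper bound in a call with one variable.

We claim that a call whose remaining variables are indexed by $S$ returns a multiple of $y_\tau$ for a plan $\tau$ with set $S$. For $|S|=1$, this is Lemma 2.1(a). For larger $S$, apply the claim inductively to the subcalls, and scale their certificates to have top multiplier $1$. By (5), the number $\alpha$ for a subcall is a fixed nonzero multiple of the derivative of its function along $g_S$. So $\alpha\ne0$, and Lemma 2.1(b) gives the claim.

On $\mathcal N$, the multipliers of the rows occurring in a plan are bounded above and bounded away from zero, independently of $W$. Fix $W$ so large that every $0$-plan containing a guard row has $y_\tau^{\mathsf T}b<0$ throughout $\mathcal N$. Such a plan cannot be the final result.

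Each leaf $\eta$ of the final plan comes from a call with one variable. Give that variable its largest lower bound, keep the fixed values, and let $p_\eta$ be the image of this point under $T$. Properties (R1) and (R2) hold by construction, and (R3) follows from Lemma 2.1(b). This proves (a).

Conditions (R1)–(R3) are closed. If the row at $\eta$ is not a guard row, then (R2) gives
$$2a\|x\|_\infty-W\le s\le\tfrac74a\|x\|_\infty+O(1)$$
at $p_\eta$. Hence the points are uniformly bounded, which proves (b). □

Fix $\mathcal N$ and $W$. From now on, a *plan* means a $0$-plan without guard rows. We call a plan *separated* if, for every internal node $\nu$, with $k=|\nu|+1$, no row of a level in $\{k+1,\dots,k+J\}$ occurs below both children of $\nu$.

**Lemma 5.3.** *For every sufficiently small $\varepsilon>0$, there is a neighbourhood of $(\varepsilon,0,a\mathbf 1)$ in which only separated plans have realizations.*

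*Proof.* Consider a realization with $\kappa=0$ and a node $\nu$ of length $k-1$. By (R1), all points below $\nu$ have the same $x_1,\dots,x_{k-1}$. Hence they have the same value $\mu\ge1$ of $\mu_k$. The points below $\nu0$ have a common $k$th coordinate $u_0$, and those below $\nu1$ have a common $k$th coordinate $u_1$. We first show that, at $\pi_0$,
$$u_0<\mu+\tfrac14<u_1\qquad\text{or}\qquad u_0<\mu-\tfrac14<u_1.\tag{7}$$

At $\pi_0$, condition (R2) implies that a leaf of level $j$ has $x_j=\max(x_0,\dots,x_n)$. The leftmost leaf below $\nu0$ has some level $j<k$, so $x_j=\mu\ge u_0$. The leftmost leaf below $\nu1$ has level $k$, so $u_1\ge\mu$.

Now use (R3), Lemma 5.1 and the estimate $x_1+\dots+x_{k-1}\le(n-1)\mu$. If the points below $\nu1$ satisfy the inequality of $\nu0$, then
$$u_1\ge2n\mu-(n-1)\mu\ge\mu+1.$$
If the points below $\nu0$ satisfy the inequality of $\nu1$, then
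$$u_0\le\frac{n-1}{2n-1}\,\mu\le\mu-\frac12.$$
In either case (7) holds. Its inequalities are strict, so by Lemma 5.2(b) it also holds for every realization at $\pi_1=(\varepsilon,0,a\mathbf 1)$ when $\varepsilon>0$ is small.

Take a realization at $\pi_1$. Suppose that a row $(l,\phi)$ with $k<l\le k+J$ occurs at a leaf $\eta$ below $\nu0$ and at a leaf $\eta'$ below $\nu1$. Comparing the main rows of level $l$ in (R2), we see that $\phi=\Psi_l$ at both $p_\eta$ and $p_{\eta'}$. Since $\Psi_l$ is convex and $\Psi_l\ge\phi$, it is affine on the segment between these points. So is each of its convex summands, including $\psi_k$. But by (7), $\psi_k$ has a breakpoint inside that segment, a contradiction.

Thus a plan that is not separated has no realization at $\pi_1$. By Lemma 5.2(b), it has none near $\pi_1$. □

Let $\Lambda_\tau(\pi)$ be the multiplier of the base row in $y_\tau$.

**Lemma 5.4.** *If $\tau$ is separated, then the numerator of $\Lambda_\tau(0,0,(a_r))$, in lowest terms, has total degree at least $2^{n-1}$ in the indeterminates $a_r$.*

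*Proof.* For an internal node $\nu$, let $a_\nu$ be the indeterminate of the row at the leftmost leaf below $\nu1$. This row has level $|\nu|+1$. Let $\lambda_\nu$ be the weight of the leftmost leaf below $\nu$ in $f_\nu$. It is $1$ at a leaf, and the computation leading to (6) gives
$$\lambda_\nu=\lambda_{\nu0}\Big(1-\frac1{a_\nu\lambda_{\nu1}}\Big).$$
Thus $\lambda_\nu$ involves only indeterminates of levels greater than $|\nu|$. At the root it equals $\Lambda_\tau$, because the base row occurs only at the leftmost leaf.

Write $\lambda_\nu=P_\nu/Q_\nu$ in lowest terms, and put $F_\nu=a_\nu P_{\nu1}-Q_{\nu1}$. Then
$$\frac{P_\nu}{Q_\nu}=\frac{P_{\nu0}\,F_\nu}{a_\nu\,Q_{\nu0}\,P_{\nu1}}.\tag{8}$$
The polynomial $F_\nu$ has degree one in $a_\nu$ with coprime coefficients, so it is irreducible. Also, $a_\nu$ is its only indeterminate of lowest level. Hence $F_\nu$ and $F_{\nu'}$ can be proportional only if $a_\nu=a_{\nu'}$. By (8), every irreducible factor of $P_\nu$ is proportional to some $F_{\nu0^i}$, where $0^i$ denotes $i$ zeros.

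We claim that $F_{\nu0^i}$ divides $P_\nu$ whenever $0\le i\le J$ and $\nu0^i$ is internal. For $i=0$, this holds because $F_\nu$ divides no factor of the denominator in (8).

Let $i\ge1$. By induction, $F_{\nu0^i}$ divides $P_{\nu0}$, so it does not divide $Q_{\nu0}$. Nor does it divide $a_\nu$. If it divided $P_{\nu1}$, we would have $a_{\nu0^i}=a_{\nu10^{i'}}$ for some $i'$. A row of level $|\nu|+1+i$ would then occur below both children of $\nu$, contrary to separation. So $F_{\nu0^i}$ survives in (8), and the claim is proved.

Let $\delta_h$ be the minimum of $1+\deg P_\nu$ over the nodes of length $n-h$. The factors in the claim are pairwise nonproportional, and $\deg F_\nu\ge1+\deg P_{\nu1}$. Hence
$$\delta_0=1,\qquad \delta_h\ge1+\sum_{i=1}^{\min(J+1,h)}\delta_{h-i}.$$
In particular, $\delta_h\ge2^h$ for $h\le J+1$.

Put $\beta=2-2^{-J}$. Bernoulli's inequality gives $\beta^{J+1}\ge2^{J+1}-(J+1)\ge2^J$, so
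$$\sum_{i=1}^{J+1}\beta^{-i}=\frac{1-\beta^{-J-1}}{1-2^{-J}}\ge1.$$
By induction, $\delta_h\ge\beta^h$ for all $h$. Since $2^J\ge n\ge2$, we get
$$\delta_n\ge\beta^n>2^n(1-n2^{-J-1})\ge2^{n-1}.$$
As $\delta_n$ is an integer, the lemma follows. □

It remains to choose rational parameters. The last step below is the standard passage from degree to height; see [10, Chapter 3].

**Theorem 5.1.** *For every $n\ge2$ there is a constant $c_n>0$ with the following property. For every sufficiently large integer $\Delta$, there is an infeasible dense system with $n+1$ variables, $O(n^4)$ inequalities and integer data of absolute value at most $\Delta$, on which every run of BPA returns a certificate $y$ with*
$$c_n\,\Delta^{2^{n-1}}\le H(y)\le(2\Delta)^{2^{n+1}-1}.$$

*Proof.* The upper bound is Proposition 3.1. For the lower bound, we restrict the parameters to a line $(a_r)=a\mathbf 1+t\omega$. By the degree of a rational function of $t$, we mean the larger of the degrees of its numerator and denominator in lowest terms.

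Let $\tau$ be separated, and write $\Lambda_\tau(0,0,(a_r))=P/Q$ in lowest terms. Then $Q(a\mathbf 1)\ne0$. The polynomials $P(a\mathbf 1+t\omega)$ and $Q(a\mathbf 1+t\omega)$ are coprime in $\mathbb Q[t,\omega]$: the substitution is invertible over $\mathbb Q[t,1/t]$, and $t$ does not divide the second polynomial. Their resultant with respect to $t$ is therefore a nonzero polynomial in $\omega$.

Choose an integer vector $\omega$ at which these resultants and the leading coefficients in $t$ are nonzero, for all of the finitely many separated plans. By Lemma 5.4, the function
$$t\mapsto\Lambda_\tau(\varepsilon,\kappa,a\mathbf 1+t\omega)\tag{9}$$
has degree at least $2^{n-1}$ when $\varepsilon=\kappa=0$.

The same holds for all $(\varepsilon,\kappa)$ near $(0,0)$. To see this, write (9) as $G/G'$, where $G$ and $G'$ are polynomials in $(\varepsilon,\kappa,t)$ and $G'(0,0,0)\ne0$. A smaller degree at $(\varepsilon,\kappa)$ gives an identity $XG'=YG$, where $X$ and $Y$ are polynomials in $t$ of degree less than $2^{n-1}$ whose coefficients together form a unit vector. If this happened along a sequence tending to $(0,0)$, a subsequence would give such an identity at $(0,0)$, which is impossible.

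Now fix a small rational $\varepsilon>0$, and then a small rational $\kappa>0$, so that this degree bound holds and $(\varepsilon,\kappa,a\mathbf 1)$ is interior to both $\mathcal N$ and the neighbourhood in Lemma 5.3. Put $t=1/q$, where $q$ is a large integer. By Lemmas 5.2 and 5.3, every run returns a multiple of $y_\tau$ for some separated plan $\tau$.

As a function of $q$, the expression (9) has the same degree as in $t$. Write it as $X(q)/Y(q)$, where $X$ and $Y$ are coprime integer polynomials, one of which has degree at least $2^{n-1}$. By Bézout's identity, $\gcd(X(q),Y(q))$ divides a nonzero integer independent of $q$. So the numerator or the denominator of this fraction in lowest terms is at least $c\,q^{2^{n-1}}$, for a constant $c>0$ that serves all separated plans. The fraction is the ratio of the base and top multipliers of the certificate. Hence $H(y)\ge c\,q^{2^{n-1}}$.

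Finally, multiply all rows by a suitable fixed multiple of $q$. This changes neither the runs nor the heights, and it gives integer data bounded by $C'q$ for a constant $C'$. Take $q=\lfloor\Delta/C'\rfloor$. □

## 6. Linear programming

In the extended mode of [2, Section 6], the problem $\min\{c^{\mathsf T}x:Ax\ge b\}$ is solved by adding the row $z-c^{\mathsf T}x\ge0$. Infinite bounds are replaced by negative multiples of a symbol $M$ that exceeds every real number. The variable $z$ is chosen first and always receives its current lower bound. When the optimum is finite, the multipliers of the final lower bound on $z$ give an optimal dual solution.

Replace the constants in (1) by $x_0=(R+2)w$ and $x_{-1}=(R+1)w$, where $w$ is a new variable, and consider
$$\min\ -w\quad\text{subject to (1) and }-w\ge-1.\tag{10}$$
We keep $-w\ge-1$ among the bound inequalities. The origin is feasible, and by homogeneity no point with $w>0$ is feasible. So the optimal value is $0$.

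**Corollary 6.1.** *Consider a run in extended mode on (10). Suppose that, while $z$ has its first value, the run chooses $w$ before any $x_i$, assigns only real values, and starts every loop for an $x_i$ with a value at most $R$. Then it returns a dual solution of height at least $(a/2)^{2^{n-2}}$.*

*Proof.* Call a bound inequality *remote* if its right-hand side has a negative coefficient of $M$. A remote bound admits every real value and conflicts with no real or remote bound. While all assigned values are real, no right-hand side has a positive coefficient of $M$. If at least two of the $x_i$ are unfixed, every propagation step from a row of (1) uses a bound on one of them. By induction, such steps give only remote bounds.

In the outermost call, propagation therefore gives $z\ge-1$, and $z$ is set to $-1$. The next call obtains $w\ge1$ from the objective row and sets $w=1$. What remains is the system of Section 4 with remote bounds in place of infinite ones. In a call with one variable, these are superseded by real bounds, so they enter no certificate. The proof of Theorem 4.1 thus applies unchanged and yields a certificate $y$ of height at least $(a/2)^{2^{n-2}}$.

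The inequality of $y$ is $0\ge\theta w$ for some $\theta>0$, which conflicts with $w\ge1$. The outermost call then records $z\ge0$, with multiplier $1$ on the objective row and multipliers $y/\theta$ on the rows of (1). The system with $z=0$ is feasible, so this bound is final. The dual solution is $y/\theta$. □

For example, the hypotheses hold with $R=0$ if $w$ is chosen second and every variable other than $z$ receives the admissible value closest to zero.

## 7. Final remarks

The two lower bounds have different limitations. Theorem 4.1 is superpolynomial in the length of the input, but it restricts the values given to unbounded variables. Theorem 5.1 covers every run, but we have not estimated how large $\Delta$ must be, and we do not claim that its bound is superpolynomial in the length of the input. We leave open whether one family of systems can have both properties. With our construction, this would require control of the common divisors of the integer values of the polynomials $F_\nu$, for all separated plans at once.

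Our results concern BPA as defined in [2]. They do not cover variants that retain derived inequalities or choose a new variable after each conflict. Nor do they cover a variant that reduces each certificate to one of minimal support, for which the bound from Cramer's rule applies. Within BPA, however, no choice of variables, values or propagation limit, and no removal of common factors, avoids the exponential growth.
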